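# Worst-Case Settling Time of Random Heuristic Search

Claude

*Autonomous unpublished manuscript*

**Abstract**

If a heuristic is focused and well behaved and has hyperbolic fixed points, then its infinite population algorithm converges in logarithmic time. This paper determines what these hypotheses imply for a population of size $r$, assuming that every string always has positive probability of being produced. The expected time to come near a stable fixed point is $e^{o(r)}$, and no better general bound holds. For every $g(r)=o(r)$, every finite $k$, and every string length that is large enough in terms of $k$, there is such a heuristic of class $C^k$ for which a uniformly random initial population needs more than $e^{g(r)}$ generations, with probability tending to 1. It has three fixed points, only one of them stable. The heuristics are built for the purpose and are not claimed to be simple genetic algorithms.

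**Keywords**

Finite population, mixing time, random heuristic search, settling time.

## 1. Introduction

Vose (1996) proved logarithmic convergence for the infinite population model of random heuristic search. He proposed it as an indication of how quickly a finite population settles when sampling noise is not too great, and he left open when that is the case. The question taken up here is how long a large finite population can take to settle under the hypotheses of his theorem.

This section reviews the model, defines settling time, and describes the result. Section 2 contains the proof, and Section 3 discusses its scope.

### 1.1 Random Heuristic Search

Let $N=2^\ell$ be the number of binary strings of length $\ell$, and let $\Lambda\subset\mathbb R^N$ be the simplex of probability vectors. A *heuristic* is a map $\mathcal G:\Lambda\to\Lambda$. For population size $r$, it defines a Markov chain $X_0,X_1,\dots$ in which $X_{t+1}$ is the empirical distribution of $r$ independent samples from $\mathcal G(X_t)$.

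The following terms are those of Vose (1996). The heuristic is *focused* if it is $C^1$ and every orbit $p,\mathcal G(p),\mathcal G^2(p),\dots$ converges. It is *well behaved* if preimages of Lebesgue null sets are null. A fixed point is *hyperbolic* if the differential there has no eigenvalue of modulus 1, and *stable* if all eigenvalues have modulus less than 1.

Call $\mathcal G$ *admissible* if it is focused and well behaved, its fixed points are hyperbolic, and all components of $\mathcal G(p)$ are positive for every $p$. The last condition is what positive mutation provides in a genetic algorithm (GA), and it makes the chain ergodic. An admissible heuristic has finitely many fixed points, and the union $\mathcal S$ of the basins of the stable ones is open and has full measure (Vose, 1996, Propositions 2.1 and 2.2).

### 1.2 Settling Time

Almost every infinite population converges to a stable fixed point. Accordingly, define the *settling time* $T_\delta$ to be the first $t$ for which $X_t$ is within $\delta$ of a stable fixed point. The heuristic and $\delta$ are held fixed while $r$ grows.

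The initial population needs some care. If it is drawn from a fixed density on $\Lambda$ and rounded, then with high probability it lies in a compact subset of $\mathcal S$, and $T_\delta$ is bounded in probability. The usual practice, however, is to choose $r$ strings independently and uniformly. This *uniformly random* population concentrates at the barycenter of $\Lambda$, about which a statement concerning densities says nothing.

Earlier results suggest that noise should make up the difference, since it pushes a process away from unstable points in logarithmic time (Kifer, 1981). Panageas, Srivastava, and Vishnoi (2016) obtain mixing time $O(\log r)$ for sufficiently smooth heuristics with a globally attracting stable fixed point. Panageas and Vishnoi (2016) give the same bound in the presence of additional repelling fixed points, and an exponential lower bound when there are several stable ones. Schoenebeck and Yu (n.d.) treat saddles for related processes with small steps. Effects in the other direction include noise-enhanced trapping in chaotic scattering (Altmann & Endler, 2010) and polynomially rare transitions in heteroclinic networks (Bakhtin, Chen, & Pajor-Gyulai, 2022).

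The main result is that admissibility gives $\mathbb E\,T_\delta\le e^{o(r)}$ and, for long enough strings, nothing better. Every prescribed subexponential time is exceeded by some admissible heuristic with a single stable fixed point, starting from a uniformly random population.

Two ingredients are borrowed. One is a fractal arc of the kind Whitney (1935) used for a function that is nonconstant on a connected set of critical points. Fathi, Figalli, and Rifford (2009, Section 4.4) use Whitney's example to separate recurrence under small errors from recurrence at small total squared error. The other is a circle map with one semistable point, which a small push sends through a full turn. That device is standard; see Benaïm, Hahn, and Tough (2026) for a recent use.

## 2. Demonstration

Norms are Euclidean, orbits are forward orbits, and a prime on a coordinate denotes its next value. The letters $c$ and $C$ denote positive constants, independent of $r$, that may change from line to line.

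**PROPOSITION 2.1:** *Let $X$ be the empirical distribution of $r$ samples from $p$. Then*
$$\Pr(|X-p|>a)\le 2Ne^{-2ra^2/N}.\tag{1}$$
*If $p$ is positive and $\tilde p\in\Lambda$, then*
$$\Pr(|X-\tilde p|\le 2r^{-1/2})\ge\tfrac12\exp\big(-r|\tilde p-p|^2/\min_i p_i\big).\tag{2}$$

PROOF: Inequality (1) is Hoeffding's (1963) inequality applied to each component. When the samples come from $\tilde p$, the event in (2) has probability at least $3/4$ by Chebyshev's inequality. Under $p$, the likelihood ratio has second moment $(1+\sum_i(\tilde p_i-p_i)^2/p_i)^r$. The Cauchy–Schwarz inequality gives (2). □

**PROPOSITION 2.2:** *If $\mathcal G$ is admissible and $\delta>0$, then $\mathbb E\,T_\delta\le e^{o(r)}$, uniformly in the initial population.*

PROOF: Fix $\varepsilon>0$. Since $\mathcal S$ is open and dense, it contains a compact neighborhood of a finite $\varepsilon$-net of $\Lambda$. Some iterate $\mathcal G^M$ carries that neighborhood to within $\delta/2$ of the stable fixed points.

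Let $r$ be large. By (2), the chain enters the neighborhood in one step, from any state, with probability at least $\frac12e^{-C\varepsilon^2r}$, where $C$ depends only on $\mathcal G$. By (1), it then stays within $\delta/2$ of the deterministic orbit for $M$ steps with probability at least $1/2$. Hence $\mathbb E\,T_\delta\le4(M+1)e^{C\varepsilon^2r}$, and $\varepsilon$ was arbitrary. □

The rest of the section constructs the slow heuristics in three stages. The first is a trap that holds a noisy orbit, although arbitrarily small changes to it release every exact orbit. The second arranges copies of the trap at all scales. The third places them around a hyperbolic saddle.

Fix $k\ge1$, and put $q=k+1$ and $D=12k+22$. By the embedding theorem of Assouad (1983), there are an integer $m$ and a curve $\gamma:[0,1]\to\mathbb R^m$ with
$$c|\alpha-\tilde\alpha|^{1/D}\le|\gamma(\alpha)-\gamma(\tilde\alpha)|\le C|\alpha-\tilde\alpha|^{1/D}.\tag{3}$$
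Normalize so that $\gamma(0)=0$ and $|\gamma(1)|=3$. Let $d(x)$ be the distance from $x$ to the curve.

Mollifying indicator functions gives smooth $\varphi_i:\mathbb R^m\to[0,1]$ that vanish where $d\le2^{-i-1}$, equal 1 where $d\ge2^{-i}$, and have $C^k$ norm $O(2^{ik})$. The series
$$\varphi=\tfrac1{40}\sum_{i\ge0}2^{-i(k+1)}\varphi_i$$
converges in $C^k$, vanishes on the curve, and satisfies $c\min(d,1)^{k+1}\le\varphi\le1/30$.

Let $A$ be the arc of angles $[\pi-1,\pi+1]$. Let $\beta$ be a smooth function from the circle to $[0,1]$ that vanishes off $A$ and equals 1 on $[\pi-\frac12,\pi+\frac12]$. Write points of $\mathbb R^{m+3}$ as $w=(\zeta,x,y)\in\mathbb C\times\mathbb R^m\times\mathbb R$, with $\theta=\arg\zeta$, and put
$$Q=\{\tfrac12\le|\zeta|\le2,\ |x|\le2,\ |y|\le2\},\qquad Q_0=\{\tfrac34\le|\zeta|\le\tfrac32,\ |x|\le1,\ |y|\le\tfrac32\}.$$
The *trap* $f$ is defined near $Q$ by $|\zeta'|=1$ and
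$$\theta'=\theta+\frac{1-\cos\theta}{10}+\varphi(x)+\frac{y^2}{40},\qquad x'=(1-\beta(\theta))x,\qquad y'=(1-\beta(\theta))\tanh2y.$$
Multiply by a cutoff that equals 1 on $Q$, so that $f$ is a $C^k$ map of $\mathbb R^{m+3}$ with $|f|\le3$. It fixes $w_*=(1,0,0)$.

Each turn of $\theta$ resets $x$ and $y$ to zero. A turn is provoked when $x$ strays from the curve, or when $y$ is disturbed from zero.

Call a map *leaky* if it is within $C^k$ distance 1 of $f$ and none of its orbits is contained in $Q$.

**PROPOSITION 2.3:** *There are leaky maps arbitrarily $C^k$-close to $f$.*

PROOF: A partial sum of the series for $\varphi$ vanishes on a connected open neighborhood of the curve. In that neighborhood, choose a smooth embedded arc $\Gamma$ from 0 to a point of norm 3. Add to the partial sum a $C^k$-small smooth nonnegative function whose zero set is $\Gamma$, and call the result $\tilde\varphi$. Let $\Psi^t$ be the flow of a compactly supported smooth vector field that agrees along $\Gamma$ with its forward unit tangent.

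In the definition of $f$, replace $\varphi$ by $\tilde\varphi$ and set
$$x'=(1-\beta(\theta))\Psi^{\varepsilon a(\theta)}(x),$$
where $a$ is smooth with values in $[0,1]$, $a(0)=1$, and $a=0$ on $A$. The new map can be made arbitrarily $C^k$-close to $f$. Suppose one of its orbits stays in $Q$. The angle, lifted to $\mathbb R$, is nondecreasing, with increments below $0.4$.

If the angle is unbounded, some step has $\beta=1$. Then $x=y=0$ until the angle leaves $A$. After that, $x$ moves along $\Gamma$, $y$ remains zero, and $\theta'=\theta+(1-\cos\theta)/10$. This increasing map fixes the multiples of $2\pi$, so the angle never passes the next one, a contradiction.

If the angle is bounded, its increments tend to zero. Every limit point of the orbit therefore has $\theta\equiv0$ and $x\in\Gamma$. The set of limit points is nonempty, forward invariant, and contained in $Q$. But on this set each step moves $x$ a distance $\varepsilon$ along $\Gamma$, until $|x|>2$. This is again a contradiction. □

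Now consider a sequence in $Q_0$ with small errors $|w_j-f(w_{j-1})|\le e_j$. Call $j$ a *reset* if $\beta(\theta_{j-1})=1$, in which case $|x_j|\le e_j$. The error in the angle is at most $2e_j$, which will always be below $0.01$. The exact increment of the angle lies in $[0,0.4]$ and exceeds $0.15$ near $A$. Thus the angle enters $A$ only in the forward direction, crosses it within 15 steps, and causes a reset on every crossing.

**PROPOSITION 2.4:** *There is $\varepsilon_0>0$ with the following property. Suppose $w_0\in Q_0$, $|x_0|\le e_0$, and $|w_j-f(w_{j-1})|\le e_j$ for $1\le j\le J$. If $\sum_{j=0}^Je_j^{10}\le\varepsilon_0$, then every $w_j$ lies in $Q_0$.*

PROOF: By induction assume $w_0,\dots,w_{J-1}\in Q_0$. Only the inequality $|x_J|\le1$ is in question. By starting from the last reset, assume that there is none.

The steps taken from $A$ then form an initial block and a final block, each of at most 15 steps. In these blocks, $|x|$ increases by at most the errors. Discard them, replacing $e_0$ by a sum of at most 16 errors. It suffices to show that, when no step is taken from $A$, $|x_J|$ tends to zero with $\varepsilon_0$, uniformly in $J$. In this case the lifted angles lie in an interval of length less than 5, and
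$$|x_j-x_{j-1}|\le e_j,\qquad\theta_j-\theta_{j-1}\ge\varphi(x_{j-1})-2e_j.$$

Write $d_j=d(x_j)\le2$, and fix $j$ with $d_j>0$. For a constant $a>0$, we have $\varphi(x)\ge ad_j^{k+1}$ whenever $d(x)\ge d_j/2$. Let $L=\lceil10/(ad_j^{k+1})\rceil$. Some $i\ge0$ with $j-L<i\le j$ must satisfy
$$e_i>\min\{d_j/(2L),\ ad_j^{k+1}/4\}.$$
Suppose not. If $j<L$, then $d_j\le|x_j|\le e_0+\dots+e_j\le d_j/2$, which is impossible. If $j\ge L$, then $d_i\ge d_j/2$ for $j-L\le i\le j$, so $\theta_j-\theta_{j-L}\ge5$, which is also impossible.

For this $i$, both $d_j^{k+2}\le Ce_i$ and $d_j^{k+1}\le C/(j-i+1)$ hold. Since $D=10(k+2)+2(k+1)$,
$$\sum_jd_j^D\le C\sum_j\sum_{i\le j}\frac{e_i^{10}}{(j-i+1)^2}\le C\varepsilon_0.$$
Let $\gamma(\alpha_j)$ be a point of the curve nearest to $x_j$. By (3),
$$\alpha_0\le C(e_0+d_0)^D,\qquad|\alpha_j-\alpha_{j-1}|\le C(e_j+d_j+d_{j-1})^D.$$
Summing gives $\alpha_J\le C\varepsilon_0$. Therefore $|x_J|\le d_J+|\gamma(\alpha_J)|\le C\varepsilon_0^{1/D}$. □

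The second stage puts a trap at every scale. Let $f_n$, for $n\in\mathbb Z$, be maps each of which is either $f$ or leaky. Choose smooth functions as follows, the first three with values in $[0,1]$:

- $\kappa(w)$ is 0 on $Q_0$ and 1 off $Q$.
- $\mu(\sigma)$ is 1 on $[-1,1]$ and 0 off $(-2,2)$.
- $b(\sigma)$ is nondecreasing, 0 for $\sigma\le\frac12$, and 1 for $\sigma\ge1$. The map $3b$ has exactly one fixed point $\rho_*$ in $(\frac12,1)$, and its slope there exceeds 1.
- $\nu(\sigma)$ is nondecreasing, 3 for $\sigma\le2$, 10 for $\sigma\ge4$, and at least $\sigma+\frac12$ on $[2,8]$.

For nonzero $I\in\mathbb R^{m+4}$, let $w$ be 5 times the first $m+3$ components of $I/|I|$. Write $\log|I|=-10n+\sigma$ with $\sigma\in[-2,8)$, and call $n$ the *level* of $I$. Define
$$\sigma'=\nu(\sigma)-3(1-b(\sigma))(1-\mu(\sigma)\kappa(w)),\qquad w'=w_*+\mu(\sigma)(f_n(w)-w_*),$$
$$\Phi(I)=e^{-10n+\sigma'}\Big(w'/5,\ \sqrt{1-|w'/5|^2}\Big),\qquad\Phi(0)=0.$$
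Here $|w'|\le4$. The formulas join smoothly between levels, and they are uniformly $C^k$ in the coordinates $(\sigma,w)$. Hence, uniformly in the choice of the $f_n$, the derivatives of $\Phi$ satisfy
$$|\Phi^{(i)}(I)|\le C|I|^{1-i}\qquad(0\le i\le k).\tag{4}$$

**PROPOSITION 2.5:** *If every $f_n$ is leaky and $I\ne0$, then $|\Phi^j(I)|\to\infty$.*

PROOF: Since $\sigma'\ge0$, the level never increases. Suppose it is eventually equal to $n$. If $\sigma\ge1$, then $\sigma'\ge\sigma+\frac12$, so eventually $0\le\sigma<1$ at every step. Then $w'=f_n(w)$. Moreover $w\in Q$, since otherwise $\sigma'=3$. This contradicts the leakiness of $f_n$. □

The third stage realizes $\Phi$ as the return map of a saddle. The state is
$$z=(\chi,u,s,v)\in\mathbb C\times\mathbb R^{m+4}\times\mathbb R\times\mathbb R^{m+4},\qquad\text{with}\quad I=us^q.$$
The argument of $\chi$, rescaled to have period 12, is a clock $\psi$. The state is *at rest* if $\chi=1$ and $v=0$.

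Choose a smooth $\tau(u)\in[0,1]$ that vanishes exactly for $|u|\le1$ and equals 1 for $|u|\ge2$. Choose a smooth nondecreasing $h$ with $h(\psi+12)=h(\psi)+12$, with $h=0$ on $[-1,1]$, and with $h(\psi)=\psi+1$ on $[2,10]$. Choose smooth functions of the clock, with values in $[0,1]$, such that

- $a_0$ is 1 on $[-1,2]$ and 0 on $[3,10]$;
- $a_1$ is 1 on $[4,5]$ and 0 off $(3,6)$;
- $a_2$ is 1 on $[7,8]$ and 0 off $(6,9)$.

Define $F$ by $|\chi'|=1$ and
$$\begin{aligned}
\psi'&=(1-\tau(u))h(\psi)+\tau(u)(\psi+1),\\
v'&=a_1\tau(u)\Phi(us^q)+(1-a_1)(1-a_0)v,\\
(u',s')&=a_2\,(v,1)+(1-a_2)\,(2^{qa_0}u,\ 2^{-a_0}s).
\end{aligned}$$
The quantity $I$ is conserved whenever $a_2=0$. Growth of $u$ starts the clock, which copies $\Phi(I)$ into $v$ and then copies $(v,1)$ into $(u,s)$.

On bounded sets with $|u|\ge\frac12$, (4) shows that derivatives of $\Phi(us^q)$ of order $i\le k$ are $O(|s|^{q-i})$. Thus $F$ is $C^k$ for $\chi\neq0$, including at $s=0$. Let $K$ be the compact set given by
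$$\tfrac12\le|\chi|\le2,\quad|u|\le2^{6q},\quad|s|\le2,\quad|v|\le1,\quad\text{and}\quad|u|\ge2\text{ if }\tfrac12<\psi<6.$$
Multiply $F$ by a fixed compactly supported cutoff that equals 1 near $K$, so that it is defined everywhere, bounded, and $C^k$. The point $z_*=(1,0,0,0)$ is fixed, with eigenvalues $0$, $\frac12$, and $2^q$.

**PROPOSITION 2.6:** *If every $f_n$ is leaky, then each orbit of $F$ contained in $K$ converges to $z_*$, and the initial points of these orbits form a null set.*

PROOF: In $K$, the clock advances by exactly 1 from $(\frac12,10]$, and it moves from $[10,11]$ into $[11,12]$. While it is in $[-1,\frac12]$, the vector $u$ is multiplied by $2^q$. There the orbit converges to $z_*$ if $u=0$, and otherwise the clock eventually passes $\frac12$.

Suppose that at some time $\psi\notin(3,9)$ and $u\ne0$. The clock subsequently visits $[4,5]$, which sets $v=\Phi(I)$, and then $[7,8]$, which sets $(u,s)=(\Phi(I),1)$. The later partial copies do not alter these values. Thus the clock reaches $[9,10)$ with $I$ replaced by $\Phi(I)$. If $I\ne0$, this repeats, and Proposition 2.5 forces the orbit out of $K$. An orbit contained in $K$ therefore has $I=0$ whenever $\psi\notin(3,9)$. After at most one more turn it has $u=0$ and converges to $z_*$.

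Among initial points with $\psi\notin(3,9)$, the condition $I=0$ defines a null set. For initial points with $3<\psi<9$, the value of $(u,s)$ when the clock reaches $[9,10)$ is
$$(\alpha\Phi(I)+(1-\alpha)v,\ 1)\quad\text{if }\psi\le6,\qquad\alpha(v,1)+(1-\alpha)(u,s)\quad\text{if }\psi>6,$$
where $\alpha\in[0,1]$ depends only on $\psi$. In both cases the resulting $I$ is nonzero for almost every $(u,s,v)$. □

Following the same formulas from rest gives a fact that is needed below, for any choice of the $f_n$:

> $(*)$ If $z$ is at rest, $\frac12\le|u|\le2^q$, and $|I|$ is sufficiently small, then $F^{14}(z)$ is at rest, with $|u|\le2^{-q-3}$, with $2^{-14}\le s\le1$, and with $I$ replaced by $\Phi(I)$.

Indeed, the clock enters $(0,1]$ within two steps, reaches $(10,11]$ in ten more, and is at rest after another two. Along the way $|u|\le2^{5q}$, and $|u|\ge4$ while $0<\psi\le7$.

Let $H$ be the union of the orbits of the rest states with $I=0$, $|u|\le2^q$, and $|s|\le1$. By $(*)$, it is a finite union of compact sets. It is forward invariant, lies in the interior of $K$, and does not depend on the $f_n$.

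It remains to supply a stable fixed point. Choose a smooth $\tilde\kappa(z)\in[0,1]$ that is 0 near $H$ and 1 off $K$. With one more real coordinate $\rho$, put
$$G(z,\rho)=\Big((1-b(\rho-1))F(z),\ \ 3-3(1-b(\rho))(1-\tilde\kappa(z))\Big).$$
For any $\ell$ with $N-1\ge2m+12$, append coordinates that are mapped to zero, so that $G$ acts on $\mathbb R^{N-1}$. Regard $H$ as a subset of this space, with the new coordinates zero. The map $G$ is constant near its fixed point $p_\infty=(0,3)$.

The range of $G$ is bounded independently of the $f_n$. Identify $\mathbb R^{N-1}$ with the affine hull of $\Lambda$ by a similarity that sends $(z_*,0)$ to the barycenter. Choose its scale so that all points within unit distance of these ranges become vectors with components at least $1/(2N)$. Distances are measured in $\mathbb R^{N-1}$ from now on, which changes only the constants in (1) and (2).

Let $G_0$ be the map obtained when every $f_n$ equals $f$.

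**PROPOSITION 2.7:** *Let $\omega:(0,\infty)\to(0,1]$ be nondecreasing. There is an admissible $C^k$ heuristic $\mathcal G$ that equals $G_0$ on $H$ and satisfies*
$$|\mathcal G(p)-G_0(p)|\le\omega(\operatorname{dist}(p,H))\qquad(p\notin H).$$
*It has exactly three fixed points, and $p_\infty$ is the only stable one.*

PROOF: The choice of $f_n$ affects $G$ only where $z$ is in the support of the cutoff, $3<\psi<6$, and $I$ has level $n$. These points are at positive distance from $H$, because $I=0$ on $H$ when $3\le\psi\le6$. By Proposition 2.3, leaky maps $f_n$ can therefore be chosen so that the resulting map $G_1$ satisfies the required inequality with $\omega/2$ in place of $\omega$.

If an orbit of $G_1$ ever has $\rho\ge1$ or $z\notin K$, it is at $p_\infty$ two steps later. Otherwise $z$ follows an orbit of $F$ in $K$ and converges to $z_*$. Then eventually $\rho'=3b(\rho)$, so $\rho$ converges monotonically to $0$ or $\rho_*$. Thus $G_1$ is focused, and its fixed points are $p_\infty$ and the hyperbolic saddles $(z_*,0)$ and $(z_*,\rho_*)$. By Proposition 2.6, the open basin $B$ of $p_\infty$ has null complement. That complement is forward invariant and contains $H$.

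A last perturbation makes the map well behaved. The sum $V(p)=\sum_{t\ge0}|G_1^t(p)-p_\infty|$ is locally finite on $B$, hence continuous there, and $V(G_1(p))=V(p)-|p-p_\infty|$. For $p\in B\setminus\{p_\infty\}$, consider the conditions
$$\tilde p\in B,\qquad V(\tilde p)<V(p)-\tfrac12|p-p_\infty|,\qquad|\tilde p-G_1(p)|<\tfrac12\omega(\operatorname{dist}(p,H)).$$
They hold for all $\tilde p$ in a ball about $G_1(p)$ whose radius is locally bounded below. A sum of bump functions with small coefficients therefore gives a smooth $\vartheta\ge0$, positive exactly on $B\setminus\{p_\infty\}$, such that they hold for
$$\tilde p=\mathcal G(p)=G_1(p)+\vartheta(p)(Ep+a)$$
whenever the matrix $E$ and the vector $a$ have norm at most 1.

Every orbit of $\mathcal G$ in $B$ converges to $p_\infty$, because its distances from $p_\infty$ have finite sum. Off $B\setminus\{p_\infty\}$, the maps $\mathcal G$ and $G_1$ agree together with their differentials. So $\mathcal G$ is focused and has the same hyperbolic fixed points.

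If $\vartheta(p)>0$, then $\det d\mathcal G_p$ is a nonzero polynomial in $(E,a)$, as is seen by taking $a=-Ep$ with $E$ a large multiple of the identity. By Fubini's theorem, some allowed $(E,a)$ makes $\det d\mathcal G_p\ne0$ for almost every $p$. The inverse function theorem then shows that $\mathcal G$ is well behaved. □

For the next two propositions, $F$ and $\Phi$ are built from $f_n=f$. Consider a sequence with $|z_0-z_*|\le e_0$ and $|z_t-F(z_{t-1})|\le e_t$. Let $t_1$ be the first time at which $|u|\ge\frac12$, and let $t_{j+1}$ be the first such time after $t_j+14$, or infinity if there is none. Write $I_j$ for the value of $I$ at time $t_j$.

**PROPOSITION 2.8:** *For every $\eta>0$ there is $\delta_0>0$, and for every $\delta_1\in(0,\delta_0)$ there are $\varepsilon$, $T$, and $C$, such that the following holds when all $e_t\le\varepsilon$. The sequence is within $\eta$ of $H$ through time $t_1$, and $|I_1|\le\delta_1$ if $t_1$ is finite. If $|I_1|,\dots,|I_j|\le\delta_0$, then the sequence is within $\eta$ of $H$ through time $t_{j+1}$, and:*

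*(a) if $|\Phi(I_j)|>\delta_1$, then $t_{j+1}\le t_j+T$ and*
$$|I_{j+1}-\Phi(I_j)|\le C\sum_{t_j\le t\le t_{j+1}}e_t;$$

*(b) otherwise, $t_{j+1}=\infty$ or $|I_{j+1}|\le2\delta_1$.*

PROOF: Near rest states with $|u|\le\frac12$ and $|s|\le\frac32$, the map is $F(z)=(1,2^qu,s/2,0)$. While the sequence waits there for $|u|$ to reach $\frac12$, each new state is within $e_t$ of rest and has $|u|\le2^q$. Each step changes $I$ by at most $Ce_t$. After $i$ waiting steps,
$$|s|\le2^{1-i}+2\varepsilon.\tag{5}$$
Up to time $t_1$ we have $|s|\le2\varepsilon$, which gives the first assertion.

Inductively, $z_{t_j}$ is within $e_{t_j}$ of a rest state with the same $u$ and $s$, and $(*)$ applies to that state. Since $F$ is Lipschitz, a waiting period begins at time $t_j+14$. From then through time $t_{j+1}$, the value of $I$ differs from $\Phi(I_j)$ by at most $C$ times the errors accumulated from time $t_j$ on.

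By (5), choose $T$ so that any waiting state from time $t_j+T$ on has $|I|\le\delta_1/2$ when $\varepsilon$ is small. Then require $C(T+1)\varepsilon\le\delta_1/2$. If $t_{j+1}>t_j+T$, it follows that $|\Phi(I_j)|\le\delta_1$ and that (b) holds. If $t_{j+1}\le t_j+T$, the estimate in (a) holds, and it also implies (b).

Finally, $z_{t_j}$ is within $\varepsilon+(2\delta_0)^{1/q}$ of $H$. Choose $i_0$ with $2^{1-i_0}<\eta/2$. Because $H$ is forward invariant and $F$ is Lipschitz, the next $14+i_0$ states are within $\eta$ of $H$ if $\delta_0$ and $\varepsilon$ are small. Any later waiting states are within $\eta$ of $H$ by (5). □

The next proposition is the central estimate. Leaving a trap requires either large errors or a long run without a reset, and sampling makes both exponentially unlikely.

**PROPOSITION 2.9:** *For every sufficiently small $\eta>0$ there are $c_\eta>0$ and $R_\eta$ with the following property. Let $r\ge R_\eta$. Suppose the components of $\mathcal G$ are at least $1/(2N)$, and $|\mathcal G-G_0|\le1/r$ on the $\eta$-neighborhood $U$ of $H$. Then the chain started from a uniformly random population remains in $U$ for all $t\le e^{c_\eta r}$, with probability at least $1-e^{-c_\eta r}$.*

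PROOF: For small $\eta$, we have $G_0(z,\rho)=(F(z),0)$ on $U$. Let $\xi_t=X_t-\mathcal G(X_{t-1})$, and let $\xi_0$ be the displacement of $X_0$ from the barycenter. Up to and including the first exit from $U$, the $z$ component of the chain has errors $e_t\le|\xi_t|+1/r$. The remaining components obey the same bound.

Apply Proposition 2.8 with $\eta/2$. Choose $n$ with $e^{-10n+1}\le\delta_0$, and take $\delta_1=e^{-10n-20}$. Constants may now depend on $\eta$, and $\varepsilon$ will be decreased as needed. Throughout this proof, $\sigma$ means $\log|I|+10n$, whatever the level of $I$. In case (a), the coordinates $(\sigma_{j+1},w_{j+1})$ of $I_{j+1}$ differ from those of $\Phi(I_j)$ by at most
$$\hat e_{j+1}=C\sum_{t_j\le t\le t_{j+1}}e_t.$$

*Entering the trap.* Suppose the errors so far are at most $\varepsilon$. While $\sigma_j\le-2$, the chain stays in $U$. Let $j_0$ be the first index, if any, with $\sigma_{j_0}>-2$. Then $j_0>1$.

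The map $\Phi$ sends $\{\sigma<-8\}$ into $\{\sigma\le-7\}$, so $\sigma_{j_0-1}\in[-8,-2]$. Hence $\Phi(I_{j_0-1})$ has $w=w_*$ and $-7\le\sigma\le0$. It follows that $\Phi(I_{j_0})$ has $\sigma=0$ and $|w-w_*|\le C\hat e_{j_0}$. At index $j_0+1$, therefore,
$$|\sigma|\le\tfrac12,\qquad w\in Q_0,\tag{6}$$
and $|x|\le C(\hat e_{j_0}+\hat e_{j_0+1})$. Count this index as a reset.

Call $j>j_0$ *trapped* if (6) holds at indices $j_0+1,\dots,j$ and all errors through time $t_j$ are at most $\varepsilon$. At a trapped index, $\Phi(I_j)$ has coordinates $(0,f(w_j))$. So, provided the errors remain at most $\varepsilon$,
$$t_{j+1}\le t_j+T,\qquad|\sigma_{j+1}|\le\hat e_{j+1},\qquad|w_{j+1}-f(w_j)|\le\hat e_{j+1}.\tag{7}$$

*Resets are frequent.* Condition on the past at a trapped index. We claim that, with probability at least $r^{-1/2}$, one of the next $C\log r$ indices is a reset or is not trapped. Put
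$$\epsilon_r=r^{-1/2}(\log r)^{1/4},\qquad\Delta_r=r^{-1/2}(\log r)^{1/3}.$$
Require $|\xi_t|\le\epsilon_r$ at every step in this period except one, chosen as follows. Wait, for at most 15 indices, until $\theta_j\notin A$. At time $t_j+15$, require the sample to lie within $Cr^{-1/2}$ of a point displaced by $\Delta_r$ from its expectation. The displacement is in the component of $u$ that corresponds to $y$, with the sign that increases the modulus of that component. By (1) and (2), all these requirements hold with probability at least
$$\tfrac14\exp\big(-C(\log r)^{2/3}\big)\ge r^{-1/2}.$$

Suppose they hold and the indices remain trapped. By $(*)$, the exceptional step comes strictly before $t_{j+1}$, and $s\ge2^{-16}$ at that time. Afterward $I$ changes by only $O(\epsilon_r)$ through time $t_{j+1}$. Hence $|y_{j+1}|\ge c\Delta_r$.

All subsequent errors are $O(\epsilon_r)=o(\Delta_r)$. As long as the angle stays outside $A$, therefore,
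$$|y_{i+1}|\ge\min\{1.4\,|y_i|,\ 0.6\}.$$
Within $O(\log r)$ indices we have $|y|\ge0.6$, and from then on the angle gains at least $0.008$ per index. It enters $A$, and a reset follows. This proves the claim.

Applying the claim to successive blocks, the probability that $r^2$ given consecutive indices are all trapped and include no reset is at most
$$(1-r^{-1/2})^{\lfloor r^2/(C\log r)\rfloor}\le e^{-r}.\tag{8}$$

*Errors are small in total.* Let $Y_t=|\xi_t|^2$ if $|\xi_t|>r^{-1/3}$, and let $Y_t=0$ otherwise. Integrating (1) gives, for a small constant $c$,
$$\mathbb E\big[e^{crY_t}\mid X_0,\dots,X_{t-1}\big]\le1+Ce^{-cr^{1/3}}.$$
Over any $r^3$ consecutive generations, it follows that $\mathbb E\exp(cr\sum Y_t)\le2$ for large $r$. Over the same generations, $\sum|\xi_t|^{10}\le r^{-1/3}+C\sum Y_t$. Thus for each $\varepsilon_1>0$ and all large $r$,
$$\Pr\Big(\sum|\xi_t|^{10}>\varepsilon_1\Big)\le2e^{-c\varepsilon_1r}.\tag{9}$$

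*Remaining in the trap.* Fix a small $\varepsilon_1$, and then a sufficiently small $c_\eta$. By a union bound, with probability at least $1-e^{-c_\eta r}$, the events in (8) and (9) occur for no starting index or generation up to $e^{c_\eta r}$. Assume this.

Then all errors are at most $\varepsilon$. If $j$ is trapped, the last reset was at most $r^2$ indices earlier. The generations from two indices before that reset through index $j+1$ number at most $(r^2+3)T+1\le r^3$. The corresponding errors therefore satisfy
$$\sum\hat e_i^{10}\le C(\varepsilon_1+r^{-7}).$$
For small $\varepsilon_1$ and large $r$, Proposition 2.4 applies from that reset. Together with (7), it shows that $j+1$ is trapped. By induction and Proposition 2.8, the chain stays in $U$ through time $e^{c_\eta r}$. □

The two halves can now be combined. Let $g(r)=o(r)$. For all large integers $i$, Proposition 2.9 with $\eta=1/i$ gives constants $c_i$ and $R_i$. Enlarge the $R_i$ so that they increase to infinity, $c_iR_i\ge i$, and $g(r)\le c_ir$ for $r\ge R_i$. Choose a positive nondecreasing $\omega\le1$ with $\omega(1/i)\le1/R_{i+1}$, and let $\mathcal G$ be given by Proposition 2.7.

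If $R_i\le r<R_{i+1}$, then $|\mathcal G-G_0|\le1/r$ within $1/i$ of $H$. With probability at least $1-e^{-i}$, a uniformly random population therefore stays within $1/i$ of $H$ through generation $e^{g(r)}$. Since $p_\infty\notin H$, this and Proposition 2.2 establish the main result.

**THEOREM 2.1:**

*(a) For every admissible heuristic and every $\delta>0$, the expected settling time $\mathbb E\,T_\delta$ is at most $e^{o(r)}$, uniformly in the initial population.*

*(b) For every integer $k\ge1$ and every $\ell$ sufficiently large in terms of $k$, there is $\delta>0$ with the following property. For every $g(r)=o(r)$, some admissible $C^k$ heuristic on strings of length $\ell$ has exactly three fixed points, exactly one of them stable, and satisfies*
$$\lim_{r\to\infty}\Pr\big(T_\delta>e^{g(r)}\big)=1$$
*when the initial population is uniformly random.*

## 3. Conclusion

The heuristic in Theorem 2.1(b) is a single map, independent of $r$. Its infinite population algorithm converges in logarithmic time, and almost every orbit has the same limit. A finite population nevertheless takes longer than any subexponential time prescribed in advance, for instance $\exp(r/\log\log r)$, to come near that limit.

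### 3.1 Hypotheses

Positivity cannot simply be dropped from part (a), since an unstable vertex of $\Lambda$ may then be an absorbing population.

Three is the least number of fixed points possible beyond the globally attracting case. By the Lefschetz formula, the indices of the fixed points of an admissible heuristic sum to 1. Each index is $\pm1$, so their number is odd.

In the construction, the barycenter is a saddle. Some coincidence of this sort is necessary for a statement about uniformly random populations: if the barycenter lies in $\mathcal S$, then (1) shows that their settling time is bounded in probability.

The proof requires $k$ to be finite, lets the string length grow with $k$, and relies on noninvertible resets. It leaves open whether part (a) can be improved for $C^\infty$ heuristics, for invertible ones, or for the simple GA.

### 3.2 Implications

The lower bound also applies to mixing. A small ball about $p_\infty$ is mapped into its own interior, so by (1) a chain started there remains there for $e^{cr}$ generations with high probability. At generation $\lfloor e^{g(r)}\rfloor$, its distribution is at total variation distance $1-o(1)$ from that of a chain started uniformly at random. The mixing time therefore exceeds $e^{g(r)}$ for all large $r$. In particular, the logarithmic mixing bounds cited in Section 1.2 do not extend to all focused heuristics with one stable fixed point and hyperbolic saddles.

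Noise is what causes the delay in these examples. An exact orbit escapes each trap by creeping along an arc, while a sampled population is repeatedly sent back to the beginning of that arc. A larger population may get through one trap, but a deeper one is then able to hold it.

Any better general bound on settling time thus needs information beyond the hypotheses of logarithmic convergence. One natural candidate is a continuous Lyapunov function that decreases strictly away from fixed points. It would exclude the orbits in $H$ that leave the saddle and return to it, on which the traps accumulate.

## References

Altmann, E. G., & Endler, A. (2010). Noise-enhanced trapping in chaotic scattering. *Physical Review Letters, 105*, 244102.

Assouad, P. (1983). Plongements lipschitziens dans $\mathbb R^n$. *Bulletin de la Société Mathématique de France, 111*, 429–448.

Bakhtin, Y., Chen, H.-B., & Pajor-Gyulai, Z. (2022). *Rare transitions in noisy heteroclinic networks.* arXiv:2205.00326.

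Benaïm, M., Hahn, L., & Tough, O. (2026). *Stochastic extinction: Convergence in distribution.* arXiv:2611.34034.

Fathi, A., Figalli, A., & Rifford, L. (2009). On the Hausdorff dimension of the Mather quotient. *Communications on Pure and Applied Mathematics, 62*, 445–500. (Section numbers refer to arXiv:0711.1359.)

Hoeffding, W. (1963). Probability inequalities for sums of bounded random variables. *Journal of the American Statistical Association, 58*, 13–30.

Kifer, Y. (1981). The exit problem for small random perturbations of dynamical systems with a hyperbolic fixed point. *Israel Journal of Mathematics, 40*, 74–96.

Panageas, I., Srivastava, P., & Vishnoi, N. K. (2016). Evolutionary dynamics in finite populations mix rapidly. In *Proceedings of the 27th ACM-SIAM Symposium on Discrete Algorithms.*

Panageas, I., & Vishnoi, N. K. (2016). Mixing time of Markov chains, dynamical systems and evolution. In *Proceedings of ICALP 2016* (Article 63).

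Schoenebeck, G., & Yu, F.-Y. (n.d.). *Escaping saddle points: From agent-based models to stochastic gradient descent.* Manuscript.

Vose, M. D. (1996). Logarithmic convergence of random heuristic search. *Evolutionary Computation, 4*(4), 395–404.

Whitney, H. (1935). A function not constant on a connected set of critical points. *Duke Mathematical Journal, 1*, 514–517.
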